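# The Limits of Independent Edge Probabilities for Proposing Splits in Swendsen-Wang Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Swendsen-Wang cut algorithm splits a region by turning edges off independently and proposing one connected component. We ask how good this proposal can be when the graph and one fixed set of edge probabilities are chosen with full knowledge of the posterior, and any number of hidden vertices may be added. Score a proposal by $e^{-n\delta}$ when it mislabels an area $\delta$. For every distribution of the target region, we show that the least average negative logarithm of the expected score equals, up to logarithmic factors and additive constants, the expected length of a minimum spanning tree on $n$ random pixels. The distance between two pixels is the probability that the target separates them. For a square at one of $\kappa$ positions we find the exact order: with the best edge probabilities, a typical position takes $\exp(\Theta(\kappa\log\kappa))$ trials to hit within area $c/\kappa$, for a small constant $c$. The same order bounds from below the mixing time of the single-component algorithms, on posteriors that spread their mass over these positions and the unsplit image. The main tool is a reverse Harris inequality for bond percolation on finite graphs. The probability that $m$ vertices lie in $m$ different components, raised to the power $4-4/m$, is at most the product of the probabilities that each is cut off from the others.

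**Index Terms**—Swendsen-Wang cuts, data-driven proposals, lower bounds, percolation, correlation inequalities, minimum spanning tree.

## 1 Introduction

A sampler for image segmentation has to guess where a region should be split before the posterior can judge the guess. In the Swendsen-Wang cut (SWC) algorithm of Barbu and Zhu [1], which extends [18], the guess comes from independent coin flips on the edges of a graph. The coins are biased by local image features, and a Metropolis-Hastings step makes the chain valid for any posterior. Barbu and Zhu observe that the speed depends on these biases. One may therefore hope that better features, a learned edge classifier, or a richer graph would give good proposals for any posterior with a simple description.

In this paper, we determine how far such improvements can go. The designer may know the posterior, use long-range edges and hidden vertices, and set each edge probability freely. We require only that the edges be independent, with one fixed set of probabilities for the region being split. The argument has three steps.

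1. *Overlaying the cuts.* If many different regions can each be proposed with moderate probability, then all their boundaries can be cut at once. This shatters a set of test pixels.
2. *Overlaying the regions.* The same regions can also all be connected at once. This ties the test pixels together.
3. *Comparing the two.* With independent edges, the product of the probabilities of these two outcomes is exponentially small in the number of test pixels, whatever the size of the graph.

There are three contributions. First, we prove the percolation inequality behind Step 3 (Theorem 1). Second, for an arbitrary posterior we identify the cost of the best proposal, up to logarithmic factors and additive constants, with the length of a spanning tree (Theorem 2). Third, for a square sliding along a line we determine the optimal exponent up to a constant factor (Theorem 3). From this we deduce a mixing time bound for SWC-1, SWC-2, and SWC-3 that holds for every graph and all fixed edge probabilities (Theorem 4).

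These results relate to three lines of earlier work.

First, the original Swendsen-Wang chain can be exponentially slow for Potts models [12], [4], and it is fast for ferromagnetic Ising models with consistent fields [9], [6]. In those results the model dictates the edge probabilities. Our lower bounds hold for all choices of them.

Second, Jenner, Fita Sanmartín, and Hamprecht [15] show that a class of random contraction algorithms cannot find minimum $s$-$t$ cuts or normalized cuts efficiently. There the difficulty is to find a cut from the input. Here all the plausible cuts are known in advance, and the obstacle is that one product measure cannot propose them all.

Third, the closest work is by Gladkov and Zimin [11]. They prove that bond percolation, even with hidden vertices, cannot approximate a single coin that joins or separates $m\ge3$ vertices. Gladkov [10] gives further inequalities for three vertices. For large $m$, the disjoint-path argument of [11], which follows Hutchcroft [14], gives
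$$P(\text{all joined})\le(1-P(\text{all separated}))^{\lfloor m/2\rfloor}.$$
This bounds the product of the two probabilities only by $O(1/m)$. We obtain $e^{-m/12}$, and our applications need this exponential rate. To our knowledge Theorem 1 is new. Its proof rests on the conditional correlation inequality of van den Berg, Häggström, and Kahn [2], used as by Kozma and Nitzan [16].

Section 2 formulates the problem, and Section 3 gives the percolation inequalities. Section 4 treats arbitrary posteriors. Section 5 works out two examples and the mixing time bound, and Section 6 discusses the scope of the results. Two proofs are deferred to the appendices.

## 2 Formulation of the Proposal Problem

### 2.1 Edge Models and Split Moves

Let $V$ be the finite set of pixels in the region to be split. Let $\mu$ be a probability measure on $V$, called area. Logarithms are natural.

An *edge model* is a finite multigraph whose vertex set contains $V$, together with a probability $q_e\in[0,1]$ for each edge. Vertices outside $V$ are *hidden*. Each edge is turned on independently with probability $q_e$. We write $P$ and $E$ for probability and expectation over the edges, and $x\leftrightarrow y$ when $x$ and $y$ lie in one component of on-edges.

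SWC removes all edges between different colors, so its clustering step inside any one region is an edge model. SWC-1 selects one of the resulting components. SWC-2 grows the component of a seed, and SWC-3 uses either rule. In each case one component is proposed for recoloring.

A *candidate* is the set of pixels in one component, or the empty set. For a target region $H\subseteq V$, put
$$\operatorname{err}(H)=\min_{A\text{ candidate}}\mu(A\triangle H),\qquad h_\delta(H)=P(\operatorname{err}(H)\le\delta).$$
Thus $1/h_\delta(H)$ is the expected number of clustering steps until some candidate is within area $\delta$ of $H$. Taking the minimum gives the algorithm a perfect rule for selecting a component.

### 2.2 The Cost of a Posterior and Its Tree Length

For $n>0$, define
$$\operatorname{cost}_n(H)=-\log E\,e^{-n\operatorname{err}(H)}.$$
If mislabeling an area $\delta$ lowers the log-likelihood by $n\delta$, then $e^{-\operatorname{cost}_n(H)}$ is the expected likelihood of the best candidate relative to $H$. For every $\delta\ge0$,
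$$e^{-n\delta}h_\delta(H)\le e^{-\operatorname{cost}_n(H)}\le h_\delta(H)+e^{-n\delta}.\tag{1}$$

Let $\nu$ be any distribution on subsets of $V$, for example the posterior law of the region that contains a given pixel. The best achievable cost is
$$F(n)=\inf_{\text{edge models}}\ \mathbb E_{H\sim\nu}\operatorname{cost}_n(H).$$
The edge model may depend on $\nu$, $\mu$, and $n$, but not on the draw $H$.

The distribution $\nu$ defines a pseudometric
$$\rho(x,y)=\nu\{H:H\text{ contains exactly one of }x,y\}.$$
Let $L(n)$ be the expected $\rho$-length of a minimum spanning tree on $n$ independent pixels drawn from $\mu$. This quantity depends on $\nu$ only through its pairwise marginals.

## 3 Independent Edges and Their Limitations

### 3.1 Three Known Inequalities

Monotonicity refers to turning edges on. We use the following results.

*Harris* [13]. If $f_1,\dots,f_k\ge0$ are all increasing or all decreasing, then $E\prod_j f_j\ge\prod_jEf_j$.

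*Van den Berg-Kesten (BK)* [3]. The probability that increasing events $A_1,\dots,A_k$ are witnessed by pairwise disjoint sets of on-edges is at most $\prod_jP(A_j)$.

*Van den Berg-Häggström-Kahn (BHK)* [2, Theorem 2.1 with cluster weight 1]. Suppose that $0<q_e<1$ for all $e$. For a vertex set $A$, let $C_A$ be the set of edges lying in on-paths that start in $A$. Let $A,B$ be disjoint, and let $f,g$ be functions of $(C_A,C_B)$, each increasing in $C_A$ and decreasing in $C_B$. Then $f$ and $g$ have nonnegative covariance given $A\not\leftrightarrow B$.

### 3.2 A Reverse Harris Inequality

Fix a set $T=\{x_1,\dots,x_m\}$ of $m\ge2$ distinct vertices, called *terminals*. A terminal is *isolated* if its component contains no other terminal. Let $I_i$ be the event that $x_i$ is isolated, and put $\theta_i=P(I_i)$ and $S=\bigcap_iI_i$. The Harris inequality gives $P(S)\ge\prod_i\theta_i$. This bound is correct up to a fixed power.

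**Theorem 1.** *For every edge model and every set of $m\ge2$ terminals,*
$$P(S)^{4-4/m}\le\prod_{i=1}^m\theta_i.\tag{2}$$

**Proof.** The proof is in Appendix A. It shows that $\prod_i\theta_i^{1/(4-4/m)}$ is concave in the probability of any edge at a terminal, while $P(S)$ is affine in that probability. □

The deterministic analogue of (2) says that the minimum isolating cuts weigh, in total, at most twice a multiterminal cut [8]. The exponent 2 is not enough here. Join each terminal to one hub with probability $\lambda/m$. As $m\to\infty$,
$$P(S)\to(1+\lambda)e^{-\lambda},\qquad \prod_i\theta_i\to e^{-\lambda(1-e^{-\lambda})},$$
and $\lambda=1/2$ forces an exponent above $2.08$. If one fair coin controlled all the edges at the hub, the exponent would have to be $m$.

Let $M$ be the number of terminals that are not isolated. Let $Y=\sum_C\lfloor|C\cap T|/2\rfloor$, where the sum is over components.

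**Lemma 1.** *For $t,\lambda\ge0$,*
$$E\,e^{-tM}\le\prod_i\left(e^{-t}+(1-e^{-t})\theta_i^{1/4}\right),\tag{3}$$
$$E\,(1+2\lambda)^Y\le e^{\lambda EM},\tag{4}$$
$$E\,e^{-M}\cdot E\,e^{M/12}\le1.\tag{5}$$

**Proof.** Let $J\subseteq\{1,\dots,m\}$ be nonempty. Identify the terminals outside $J$, if there are any, into one terminal. This leaves $I_i$ unchanged for $i\in J$, so Theorem 1 gives
$$P\Big(\bigcap_{i\in J}I_i\Big)\le\prod_{i\in J}\theta_i^{1/4}.$$
Expanding $e^{-tM}=\prod_i(e^{-t}+(1-e^{-t})\mathbf 1_{I_i})$ proves (3).

For (4) we use disjoint paths, as in [14], [11]. Any even set of vertices in a tree can be paired by edge-disjoint paths. Indeed, take a pairing of least total length; two paths sharing an edge could be paired again more cheaply. Hence there are $Y$ edge-disjoint on-paths whose $2Y$ ends are distinct terminals.

Choose at most one end of each path, and let $J$ index the chosen ends. The events $I_i^c$, $i\in J$, then have disjoint witnesses. The weights $\lambda^{|J|}$ of these choices sum to $(1+2\lambda)^Y$. By BK,
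$$E(1+2\lambda)^Y\le\sum_J\lambda^{|J|}\prod_{i\in J}(1-\theta_i)\le e^{\lambda EM}.$$

Finally, $\theta^{1/4}\le1-(1-\theta)/4$ and $(1-e^{-1})/4>1/7$, so (3) gives $Ee^{-M}\le e^{-EM/7}$. Also $Y\ge M/3$ and $\log(9/7)>1/4$, so (4) with $\lambda=1/7$ gives $Ee^{M/12}\le e^{EM/7}$. Multiplying proves (5). □

In particular, $P(M=0)\,P(M=m)\le e^{-m/12}$, which gives the bound quoted in the introduction.

## 4 The Best Edge Probabilities for an Arbitrary Posterior

### 4.1 From Regions to Terminals

For a list $X$ of pixels, let $\operatorname{err}_X(H)$ be the least number of entries of $X$ in $A\triangle H$, over all candidates $A$. Put
$$\operatorname{cost}_{X,t}(H)=-\log E\,e^{-t\operatorname{err}_X(H)}\ge0.$$
Deleting entries of $X$ cannot increase this cost.

**Lemma 2.** *Let $X$ be a random list, independent of the edges. Suppose that each $B\subseteq V$ contains at most $\beta\mu(B)$ entries in expectation. Then*
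$$\mathbb E_X\operatorname{cost}_{X,t}(H)\le\operatorname{cost}_{t\beta}(H).$$

**Proof.** For fixed edges, the candidate that is best for $\mu$ shows that $\mathbb E_X\operatorname{err}_X(H)\le\beta\operatorname{err}(H)$. The map $f\mapsto\log Ee^f$ is convex and increasing, so Jensen's inequality gives the claim. □

A set *separates* two pixels if it contains exactly one of them.

**Lemma 3.** *Let $T\subseteq V$ consist of $m\ge2$ terminals, any two of which are separated by at least $D>0$ of the sets $H_1,\dots,H_k$. Then*
$$\exp\Big(-\sum_j\operatorname{cost}_{T,t}(H_j)\Big)\le E\,e^{-tDM/2}.\tag{6}$$
*If $D\ge2$, then also*
$$\sum_j\operatorname{cost}_{T,1}(H_j)\ge\frac{m-1-2k/D}{24}.\tag{7}$$

**Proof.** Let $u_j$ be the minimum of $|(B\triangle H_j)\cap T|$ over all unions $B$ of components, and let $B_j$ attain it. Then $u_j\le\operatorname{err}_T(H_j)$, and $u_j$ is increasing.

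Let $z_x$ count the indices $j$ with $x\in B_j\triangle H_j$. No $B_j$ separates two terminals $x,y$ of one component, so $z_x+z_y\ge D$ for such a pair. Averaging over the pairs in each component gives $\sum_ju_j=\sum_xz_x\ge DM/2$. The Harris inequality for the functions $e^{-tu_j}$ proves (6).

Next let $w_j$ be the minimum of $|(H_j\cap T)\setminus A|$ over candidates $A$. Then $0\le w_j\le\operatorname{err}_T(H_j)$, and $w_j$ is decreasing. At most one terminal lies in fewer than $D/2$ of the sets $H_j$, and a candidate contains at most one isolated terminal. Therefore
$$\sum_jw_j\ge(m-M-1)D/2-k.$$
By the Harris inequality,
$$\exp\Big(-\sum_j\operatorname{cost}_{T,1}(H_j)\Big)\le Ee^{-\sum_jw_j}\le Ee^{-\sum_jw_j/(6D)}\le e^{-(m-1-2k/D)/12}\,Ee^{M/12}.$$
By (6), the left side is also at most $Ee^{-M}$. Multiply the two bounds and apply (5). □

### 4.2 The Spanning Tree Theorem

**Theorem 2.** *For every finite $V$, all $\mu$ and $\nu$, and every integer $n\ge2$,*
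$$\frac1{864\log n}\left(\frac{L(n)}{1+\log n}-4\right)\le F(n)\le(3\log n+2)L(n)+2.\tag{8}$$
*The upper bound needs no hidden vertices.*

**Proof.** Let $X=(X_1,\dots,X_n)$ be independent pixels drawn from $\mu$. Take a minimum spanning tree on this list, with edge lengths $\ell_1\ge\dots\ge\ell_{n-1}$ and total length $\ell(X)$.

*Lower bound.* Fix an edge model. Choose $s$ to maximize $s\ell_s$, and put $a=\ell_s\le1$. Summing $\ell_i\le sa/i$ gives $\ell(X)\le sa(1+\log n)$. We claim that
$$sa-4\le864\log n\cdot\mathbb E_\nu\operatorname{cost}_{X,1}(H).\tag{9}$$

We may assume $sa>4$. Delete the $s$ longest tree edges and pick one pixel from each remaining piece. By minimality of the tree, this gives a set $T$ of $s+1\le n$ pixels at pairwise distance at least $a$.

Draw $k=\lceil16\log n/a\rceil$ independent sets from $\nu$, and put $D=ak/2\ge2$. By the Chernoff bound, a given pair of terminals is separated fewer than $D$ times with probability at most $e^{-ak/8}\le n^{-2}$. So the hypothesis of Lemma 3 holds with probability at least $1/2$. Costs are nonnegative, and (7) yields
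$$k\,\mathbb E_\nu\operatorname{cost}_{X,1}(H)\ge k\,\mathbb E_\nu\operatorname{cost}_{T,1}(H)\ge\frac{s-4/a}{48}.$$
Since $ak\le18\log n$, this proves (9). Now average (9) over $X$ and apply Lemma 2 with $\beta=n$ and $t=1$.

*Upper bound.* We describe a region by the tree edges it cuts, an idea familiar from [7], [5]. Let $\bar X$ be the set of distinct sampled pixels. Its minimum spanning tree also has length $\ell(X)$. Let $\sigma(x)$ be a $\rho$-nearest point of $\bar X$ to $x$, with $\sigma(x)=x$ on $\bar X$. Define an edge model as follows:

- Join each $x\notin\bar X$ to $\sigma(x)$ with probability $1$.
- Give each tree edge on $\bar X$ probability $1-1/n$.
- Give every other pair in $\bar X$ probability $1/n^2$.

Suppose that $H$ separates the ends of $c$ tree edges. The tree induces at most $c+1$ pieces on $H\cap\bar X$, so we can fix at most $c$ nontree pairs that join these pieces. Require the $c$ separated edges to be off, the other tree edges and the fixed pairs to be on, and all remaining pairs to be off. This has probability at least
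$$n^{-c}\,(1-1/n)^{n-1}\,n^{-2c}\,(1-n^{-2})^{\binom n2}\ge n^{-3c}/(2e).$$
On this event, $\hat H=\sigma^{-1}(H\cap\bar X)$ is a candidate. Hence
$$\operatorname{cost}_n(H)\le3c\log n+2+n\mu(\hat H\triangle H).$$

Under $\nu$, the mean of $c$ is $\ell(X)$, and the mean of $\mu(\hat H\triangle H)$ is $\sum_x\mu(x)\rho(x,\bar X)$. By exchangeability,
$$n\,\mathbb E_X\sum_x\mu(x)\rho(x,\bar X)\le\mathbb E_X\sum_{i=1}^n\min_{j\ne i}\rho(X_i,X_j)\le2L(n).$$
The last step charges each $i$ to a tree edge at $X_i$. So the average cost over $X$ is at most the right side of (8), and some $X$ does at least as well. □

## 5 Examples—Straight Boundaries and a Sliding Square

### 5.1 Example I: A Straight Boundary

Let $V$ be a regular grid of at least $n$ pixels in the unit square, with uniform area. Let $H$ be a random side of a line drawn from the motion-invariant measure on lines that meet the square. Crofton's formula gives $\rho(x,y)=|x-y|/2$.

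Here $L(n)=\Theta(\sqrt n)$. A tour through $\sqrt n$ strips gives the upper bound. For the lower bound, a constant fraction of the sampled pixels, in expectation, have no other sample within distance $c/\sqrt n$. Theorem 2 therefore gives, for large $n$,
$$c\,\frac{\sqrt n}{\log^2n}\le F(n)\le C\sqrt n\log n,$$
with absolute constants $c,C>0$.

For comparison, a blind guess of the two parameters of the line is within area $1/n$ of $H$ with probability $\Omega(n^{-2})$. Its cost is at most $2\log n+O(1)$.

### 5.2 Example II: A Sliding Square

Even a posterior with one unknown parameter can be expensive. Divide a square image into $3\kappa\times3\kappa$ equal square blocks of pixels, and let $\mu$ be uniform. For $1\le j\le\kappa$, let $H_j$ be the union of the blocks $(a,b)$ with $j<a\le j+2\kappa$ and $j<b\le j+2\kappa$.

**Theorem 3.** *Let $0<\eta<1$ and $\varepsilon=\eta/2500$. For all $\kappa\ge\kappa_0(\eta)$, and any number of pixels per block, the following hold.*

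*(i) In every edge model, all but at most $\eta\kappa$ indices $j$ satisfy*
$$h_{\varepsilon/\kappa}(H_j)+h_{\varepsilon/\kappa}(V\setminus H_j)\le\kappa^{-\varepsilon\kappa}.\tag{10}$$

*(ii) Some edge model on the 4-neighbor pixel lattice has $h_0(H_j)\ge\kappa^{-17\kappa}$ for every $j$.*

**Proof.** Part (i) is proved in Appendix B. For (ii), put $q_e=1$ inside blocks. Between each pair of adjacent blocks, give one edge probability $1-\kappa^{-2}$ and the others probability $0$. There are at most $18\kappa^2$ random edges, and at most $8\kappa$ of them leave $H_j$. The probability that exactly those are off is at least
$$\kappa^{-16\kappa}(1-\kappa^{-2})^{18\kappa^2}\ge e^{-36}\kappa^{-16\kappa}\ge\kappa^{-17\kappa}.\qquad\square$$

### 5.3 Mixing Time of Swendsen-Wang Cuts

In general, a chain might avoid a hard split by taking many easy steps. We now give a class of posteriors for which it cannot.

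Keep the image of Section 5.2 and put $\varepsilon=1/5000$. Partitions are unordered. Let $\pi_0$ be the partition with one region. Let $\Omega_j$ be the set of partitions $\{A,V\setminus A\}$ with $\mu(A\triangle H_j)\le\varepsilon/\kappa$. Let $\tau$ be the mixing time to total variation distance $1/4$.

**Theorem 4.** *Let $\kappa$ be sufficiently large. Let $p$ be any distribution on partitions with $p(\Omega_j)\ge1/(4\kappa)$ for every $j$, and with mass at most $\zeta$ outside $\{\pi_0\}\cup\bigcup_j\Omega_j$. Consider SWC-1, SWC-2, or SWC-3 with stationary distribution $p$, recoloring one component per step. For every adjacency graph on $V$, all fixed edge probabilities, and all rules for selecting the component and its label,*
$$\tau\ge\frac1{16\kappa\,(\kappa^{-\varepsilon\kappa}+\zeta)}.$$

**Proof.** For $i\ne j$, the sets $H_i$ and $H_j$ divide $V$ into four parts, each of area at least $1/(3\kappa)>2\varepsilon/\kappa$. So each region of a partition in $\Omega_i$ meets both regions of any partition in $\Omega_j$. In particular, the sets $\Omega_j$ are disjoint. One step recolors part of one region and leaves the other region monochromatic. Therefore no step leads from $\Omega_i$ to $\Omega_j$.

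By Theorem 3 with $\eta=1/2$, at least two indices satisfy (10). Choose one of them with $p(\Omega_j)\le1/2$. A step from $\pi_0$ enters $\Omega_j$ only if some component is within area $\varepsilon/\kappa$ of $H_j$ or of its complement. The stationary flow into $\Omega_j$ is thus at most $\kappa^{-\varepsilon\kappa}+\zeta$, and it equals the flow out.

The bottleneck bound [17, Section 7.2] states that a set of mass $w\le1/2$ with stationary outflow $Q$ forces $\tau\ge w/(4Q)$. This proves the theorem. □

For $\zeta=0$, the order $\kappa\log\kappa$ of the exponent cannot be raised. Put mass $1/2$ on $\pi_0$ and $1/(2\kappa)$ on each exact square, and run SWC-3 with the edges of Theorem 3(ii). With probability at least $e^{-36}$, the components are exactly the current regions. In that case $\pi_0$ stays fixed, and by the label rule of [1, (21)] a split state merges with probability at least $\kappa^{-16\kappa}/2$. So every state in the support moves to $\pi_0$ with probability $\kappa^{-O(\kappa)}$, and the chain on the support has $\tau\le\kappa^{O(\kappa)}$.

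## 6 Discussion

The validity of SWC does not depend on the posterior, but the quality of its best split proposal does. Up to logarithms, that quality is set by the spanning tree length $L(n)$. By Theorem 2, hidden vertices and knowledge beyond the pairwise marginals can lower $1+F(n)$ by at most a factor $O(\log^3n)$ relative to the tree construction.

The lower bounds depend on independence. If one first draws $j$ and then uses edge probabilities tailored to $H_j$, every square is hit with probability at least $1/\kappa$. The stereo experiment of [1] has this form, since it draws a disparity level before choosing the edge probabilities. Theorem 3 shows that such a shared random choice can achieve what no fixed set of probabilities can. Theorems 2 and 3 concern a single clustering step, and Theorem 4 does not cover the joint recoloring of several components.

Two quantitative questions remain open. One is the logarithmic gap in (8). The other is the best exponent in (2) valid for all $m$, which lies between $2.08$ and $4$.

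## Appendix A

**Proof of Theorem 1.** By continuity, assume $0<q_e<1$ for all $e$. We first record a superadditivity property of the kind used in [16], with its proof.

**Lemma 4.** *For every vertex $v$,*
$$\sum_{i=2}^mP(v\leftrightarrow x_i\mid I_i)\le P(v\leftrightarrow T\setminus\{x_1\}\mid I_1).\tag{11}$$

*Proof.* Loops can be deleted and parallel edges subdivided without changing any connection probabilities, so BHK applies. Take $A=\{x_i\}$ and $B=T\setminus\{x_i\}$, so that the conditioning event is $I_i$. Let $g$ indicate that the terminals of $B$ are pairwise disconnected. It is decreasing in $C_B$, and it equals $\mathbf 1_S$ on $I_i$.

For $i\ge2$, take $f=\mathbf 1\{v\leftrightarrow x_i\}$, which is increasing in $C_A$. This gives
$$P(v\leftrightarrow x_i\mid I_i)\le P(v\leftrightarrow x_i\mid S).$$
For $i=1$, take $f=\mathbf 1\{v\not\leftrightarrow B\}$, which is decreasing in $C_B$. This gives
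$$P(v\leftrightarrow T\setminus\{x_1\}\mid S)\le P(v\leftrightarrow T\setminus\{x_1\}\mid I_1).$$
On $S$ the events $\{v\leftrightarrow x_i\}$ are disjoint, so summing over $i\ge2$ proves (11). □

Put $\gamma=4-4/m$. We prove $P(S)\le\prod_i\theta_i^{1/\gamma}$ by induction on the number of edges. If no terminal has an edge to another vertex, both sides equal $1$. Otherwise, relabel the terminals so that there is an edge $e=x_1v$ with $v\ne x_1$.

Let $q_e=z$ vary over $[0,1]$, with the other probabilities fixed, and write $P_z$ for the resulting law. Define
$$G(z)=P_z(S),\qquad\Phi(z)=\prod_iP_z(I_i)^{1/\gamma}.$$
The induction hypothesis for the graph with $e$ deleted gives $G(0)\le\Phi(0)$. If $v$ is a terminal, then $G(1)=0\le\Phi(1)$. If it is not, the hypothesis for the graph with $e$ contracted gives $G(1)\le\Phi(1)$. Since $G$ is affine and $\Phi$ is continuous, it suffices to prove that $\Phi$ is concave on $(0,1)$.

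Turning $e$ on destroys $I_1$ exactly when $v\leftrightarrow T\setminus\{x_1\}$. For $i\ge2$, it destroys $I_i$ exactly when $v\leftrightarrow x_i$. Hence $P_z(I_i)=P_0(I_i)(1-zb_i)$, where
$$b_1=P_0(v\leftrightarrow T\setminus\{x_1\}\mid I_1),\qquad b_i=P_0(v\leftrightarrow x_i\mid I_i)\quad(i\ge2).$$
Lemma 4, applied with $e$ deleted, gives $\sum_{i\ge2}b_i\le b_1$. Put $y_i=b_i/(1-zb_i)$. Since $b_i\le b_1$,
$$\sum_{i\ge2}y_i\le\frac{\sum_{i\ge2}b_i}{1-zb_1}\le y_1.$$

Let $y=\sum_iy_i$, so that $y_1\ge y/2$. The function $u\mapsto u^2+(y-u)^2/(m-1)$ is increasing for $u\ge y/m$. By the Cauchy-Schwarz inequality,
$$\sum_iy_i^2\ge y_1^2+\frac{(y-y_1)^2}{m-1}\ge\frac{y^2}4\cdot\frac m{m-1}=\frac{y^2}\gamma.$$
Differentiating $\log\Phi$ twice now gives
$$\frac{\Phi''(z)}{\Phi(z)}=\frac{y^2}{\gamma^2}-\frac1\gamma\sum_iy_i^2\le0.$$
This completes the induction. □

## Appendix B

**Proof of Theorem 3(i).** Throughout, $\kappa$ is large in terms of $\eta$. Suppose that more than $\eta\kappa$ indices violate (10). Then there is a set $J$ of more than $\eta\kappa/2$ indices with
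$$h_{\varepsilon/\kappa}(R_j)>\tfrac12\kappa^{-\varepsilon\kappa}\qquad(j\in J),$$
where either $R_j=H_j$ for all $j\in J$, or $R_j=V\setminus H_j$ for all $j\in J$.

*Choosing the terminals.* Put $k=\lfloor\eta\kappa/5\rfloor$. Take $2k+1$ elements of $J$ in increasing order. Call the first $j_0$, the next $k$ the set $J_1$, and the last $k$ the set $J_2$.

For each $(u,v)\in J_1\times J_2$, pick a uniform pixel $x_{uv}$ in block $(v+1,u+2\kappa)$. These pixels form a set $T$ of $m=k^2$ terminals, and
$$x_{uv}\in H_j\iff u\le j\le v.$$
If $u<u'$, then $H_u$ separates $x_{uv}$ from $x_{u'v'}$. If $v<v'$, then $H_{v'}$ does. So the $2k$ sets $R_j$ with $j\in J_1\cup J_2$ separate every pair of terminals.

Moreover, one of the sets $R_j$, $j\in J$, contains all of $T$. It is $H_{\max J_1}$ in the first case and $V\setminus H_{j_0}$ in the second. Call it $R_*$.

Put $t=\log\kappa$ and $\beta=9\kappa^2$. Lemma 2 and (1) give, for each $j\in J$,
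$$\mathbb E_T\operatorname{cost}_{T,t}(R_j)\le t\beta\varepsilon/\kappa+\varepsilon\kappa\log\kappa+\log2\le11\varepsilon\kappa\log\kappa.$$
We can therefore fix $T$ so that
$$\operatorname{cost}_{T,t}(R_*)+\frac1{2k}\sum_{j\in J_1\cup J_2}\operatorname{cost}_{T,t}(R_j)\le22\varepsilon\kappa\log\kappa.\tag{12}$$

*Isolation is rare.* Let $\theta=\frac1m\sum_i\theta_i$ and $\lambda=\theta/2$. Let $K$ be the largest number of terminals in one component. Then $\operatorname{err}_T(R_*)=m-K$ and $Y\ge(K-1)/2$. Since $\sqrt{1+2\lambda}\le e^t$,
$$e^{-t(m-K)}\le(1+2\lambda)^{(K-m)/2}\le(1+2\lambda)^{Y+(1-m)/2}.$$
Take expectations, and use (4) together with $2\lambda-2\lambda^2\le\log(1+2\lambda)\le2\lambda$. We get
$$-\operatorname{cost}_{T,t}(R_*)\le\lambda m(1-\theta)+\lambda-m(\lambda-\lambda^2)=\frac\theta2-\frac{\theta^2m}4.$$
By (12), it follows that $\theta=O_\eta\big(\sqrt{\log\kappa/\kappa}\big)$. Hence $\kappa^{-1/2}+\theta^{1/4}\le\kappa^{-1/9}$.

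*Separating all the terminals is expensive.* Apply (6) with $D=1$, and then (3). By the arithmetic-geometric mean inequality and the concavity of the fourth root,
$$\exp\Big(-\sum_{j\in J_1\cup J_2}\operatorname{cost}_{T,t}(R_j)\Big)\le\prod_i\big(\kappa^{-1/2}+\theta_i^{1/4}\big)\le\big(\kappa^{-1/2}+\theta^{1/4}\big)^m\le\kappa^{-k^2/9}.$$
So the average in (12) is at least $(k/18)\log\kappa$. For large $\kappa$ we have $k/18>\eta\kappa/100>22\varepsilon\kappa$, which contradicts (12). □

## References

[1] A. Barbu and S.-C. Zhu, "Generalizing Swendsen-Wang to Sampling Arbitrary Posterior Probabilities," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 27, 2005.

[2] J. van den Berg, O. Häggström, and J. Kahn, "Some Conditional Correlation Inequalities for Percolation and Related Processes," *Random Structures and Algorithms*, vol. 29, 2006; arXiv:math/0408176.

[3] J. van den Berg and H. Kesten, "Inequalities with Applications to Percolation and Reliability," *J. Applied Probability*, vol. 22, 1985.

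[4] C. Borgs, J. Chayes, and P. Tetali, "Tight Bounds for Mixing of the Swendsen-Wang Algorithm at the Potts Transition Point," *Probability Theory and Related Fields*, vol. 152, 2012.

[5] B. Chazelle and E. Welzl, "Quasi-Optimal Range Searching in Spaces of Finite VC-Dimension," *Discrete and Computational Geometry*, vol. 4, 1989.

[6] X. Chen, Z. Ju, T. Miao, Y. Yin, and X. Zhang, "Edge-Tilting Field Dynamics: Rapid Mixing at the Uniqueness Threshold and Optimal Mixing for Swendsen-Wang Dynamics," arXiv:2604.10525, 2026.

[7] C.K. Chow and C.N. Liu, "Approximating Discrete Probability Distributions with Dependence Trees," *IEEE Trans. Information Theory*, vol. 14, 1968.

[8] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, and M. Yannakakis, "The Complexity of Multiterminal Cuts," *SIAM J. Computing*, vol. 23, 1994.

[9] W. Feng, H. Guo, and J. Wang, "Swendsen-Wang Dynamics for the Ferromagnetic Ising Model with External Fields," arXiv:2205.01985, 2022.

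[10] N. Gladkov, "Percolation Inequalities and Decision Trees," arXiv:2408.08457, 2024.

[11] N. Gladkov and A. Zimin, "Bond Percolation Does Not Simulate Site Percolation," arXiv:2404.08873, 2024.

[12] V. Gore and M. Jerrum, "The Swendsen-Wang Process Does Not Always Mix Rapidly," *J. Statistical Physics*, vol. 97, 1999.

[13] T.E. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proc. Cambridge Philosophical Soc.*, vol. 56, 1960.

[14] T. Hutchcroft, "Power-Law Bounds for Critical Long-Range Percolation below the Upper-Critical Dimension," *Probability Theory and Related Fields*, vol. 181, 2021.

[15] E. Jenner, E. Fita Sanmartín, and F.A. Hamprecht, "Extensions of Karger's Algorithm: Why They Fail in Theory and How They Are Useful in Practice," *Proc. Int'l Conf. Computer Vision*, 2021.

[16] G. Kozma and S. Nitzan, "A Reduction of the $\theta(p_c)=0$ Problem to a Conjectured Inequality," arXiv:2401.12397, 2024.

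[17] D.A. Levin and Y. Peres, *Markov Chains and Mixing Times*, second ed. American Mathematical Society, 2017.

[18] R.H. Swendsen and J.-S. Wang, "Nonuniversal Critical Dynamics in Monte Carlo Simulations," *Physical Review Letters*, vol. 58, 1987.
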